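# The Order of the Utility–Privacy Gap below the Critical Leakage Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider who shares a message $M$ to convey a whitelist $X$ while hiding a blacklist $Y$ is subject to the bound $H(X|M)+I(M;Y)\ge I(X;Y)$ of Chakraborty, Bitouzé, Srivastava and Dolecek. We study the smallest gap in this bound when $T$ i.i.d. time slots of a finite source are shared with leakage at most $L$. Its order was known for $L=0$. Assuming that the information density is not a function of $X$, we determine the gap within constant factors for large $T$, uniformly from $L=0$ up to any fixed leakage rate below a critical rate. For $\sqrt T\ll L\ll T$ we also find the exact leading constant. Finally, for every finite source, we relate the exponent of the gap to a channel reliability function and identify the rate above which the gap is eventually zero.**

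## I. Introduction

A wearable device may report its owner's activity to a coaching service that should not learn the owner's location. Chakraborty et al. [1] model such situations with a whitelist $X$ and a blacklist $Y$. Their main theorem is a linear bound on the achievable utility and privacy. They observe that grouping $T$ time slots moves the tradeoff toward this bound, and they leave open what is achievable in between.

The case of perfect privacy is now well understood, because it is equivalent to channel simulation. The strong functional representation lemma [2] bounds the total gap by $\log T+O(1)$. For nonsingular sources the gap grows as $\frac12\log T$ [3], [4]. One-shot bounds that are tight within an additive constant appear in [5], [6], and the sources with no gap are characterized in [7].

Less is known when leakage is allowed. Zamani et al. [8] extend functional representations to this case, but their converse is again the linear bound. Variable-rate Slepian–Wolf codes [9], combined with Fano's inequality, make the gap exponentially small at a positive leakage rate. We know of no earlier matching converse, and of no result giving the order of the gap there.

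We give one formula that covers the passage from a logarithmic gap to an exponentially small one. Its exponent is the sphere-packing exponent, and its prefactor has the form found for symmetric channel coding by Altuğ and Wagner [10]. Coding results do not yield the formula directly, since the message may depend on $Y$ and the constraint is only on average leakage.

Several tools are borrowed: Poisson constructions from [2], [6], a rate that is additive in the source letters from [11], the double use of anti-concentration from [12], and the idea of a non-product reference distribution from [13].

Section II presents the model and the main theorem. Section III constructs the messages, and Section IV shows that they cannot be substantially improved. Section V treats higher leakage rates and the example of [1]. Section VI concludes.

## II. Preliminaries

The provider observes $D$ and hence $X=f(D)$ and $Y=g(D)$. Only the joint law of $(X,Y,M)$ matters below. The alphabets $\mathcal X,\mathcal Y$ are finite, all their symbols have positive probability, and logarithms are natural. Write $P=p_X$, $W=p_{Y|X}$, $I=I(X;Y)$, and

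$$\imath(x,y)=\log\frac{W(y|x)}{p_Y(y)},\qquad \sigma^2=\mathbb E\,\mathrm{Var}(\imath(X,Y)\mid X).$$

Bold letters denote blocks of $T$ i.i.d. slots. Distributions extend to blocks as products, and functions such as $\imath$ extend as sums. Functions of $(x,y)$ are considered only where $W(y|x)>0$.

The parameters of [1] are $\delta_U=H(\mathbf X|M)/H(\mathbf X)$ and $\delta_P=I(M;\mathbf Y)/H(\mathbf Y)$. Theorem 1 of [1] states that $\delta_UH(X)+\delta_PH(Y)\ge I$. It follows from the chain rule identity

$$\Delta(M)\triangleq H(\mathbf X|M)+I(M;\mathbf Y)-TI=H(\mathbf X|M,\mathbf Y)+I(M;\mathbf Y|\mathbf X).\tag{1}$$

We define the *gap* at leakage $L\in[0,TI]$ as

$$\Delta_T(L)=\min\{\Delta(M): I(M;\mathbf Y)\le L\}.$$

By Carathéodory's theorem, any message can be replaced by one on a bounded finite alphabet with the same $H(\mathbf X|M)$ and $H(\mathbf Y|M)$. So the minimum exists, and constructions may use continuous messages. Time sharing with $M=\mathbf X$ raises the leakage to exactly $L$ without raising $\Delta(M)$. The optimal tradeoff is therefore

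$$\delta_UH(X)+\delta_PH(Y)=I+\Delta_T(L)/T,\qquad L=T\delta_PH(Y).\tag{2}$$

### A. Main Result

We use the standard tilted channels of sphere packing. For $\rho\in[0,1]$, let $V_\rho$ minimize $\mathsf D(V\|W|P)+\rho I(P,V)$ over channels $V$, where $\mathsf D$ is relative entropy. Let $Q_\rho$ be the $Y$-marginal of the joint law $PV_\rho$. Put

$$\beta=\frac\rho{1+\rho},\quad \alpha=1-\beta,\quad r_\rho=I-I(P,V_\rho),\quad E_\rho=\mathsf D(V_\rho\|W|P).$$

Let $z_\rho=\beta^{-1}\log(V_\rho/W)$ for $\rho>0$, and $z_0(x,y)=\mathbb E[\imath|X=x]-\imath(x,y)$. Finally, let $\nu_\rho=\mathbb E\,\mathrm{Var}(z_\rho|Y)$, computed under $PV_\rho$.

**Lemma 1.** *Let $\sigma>0$. Then $r_\rho$ is continuous and strictly increasing. Uniformly in $\rho\in[0,1]$, both $V_\rho$ (on the support of $W$) and $\mathbb E\,\mathrm{Var}_{V_\rho}(z_\rho|X)$ are bounded away from zero. For some function $d_\rho$,*

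$$z_\rho(x,y)=\log\frac{Q_\rho(y)}{W(y|x)}+d_\rho(x)=z_0(x,y)+O(\beta).\tag{3}$$

*Moreover, $r_\rho=\beta\sigma^2+O(\beta^2)$ and $E_\rho=\beta^2\sigma^2/2+O(\beta^3)$.*

*Proof:* The objective is strictly convex, so $V_\rho$ is unique and continuous in $\rho$. It is positive on the support of $W$. Otherwise, moving toward $W$ would lower the divergence with infinite slope and raise the convex function $I(P,\cdot)$ at most linearly. Compactness makes the positivity uniform.

Since $I(P,V)=\min_Q\mathsf D(V\|Q|P)$, the channel $V_\rho$ also minimizes $\mathsf D(V\|W|P)+\rho\,\mathsf D(V\|Q_\rho|P)$. Thus $V_\rho(\cdot|x)\propto W(\cdot|x)^\alpha Q_\rho^\beta$. This gives the first equality in (3), with

$$d_\rho(x)=-\beta^{-1}\log\sum_yW(y|x)^\alpha Q_\rho(y)^\beta .$$

Hence $z_\rho$ is bounded, $V_\rho=W(1+\beta z_\rho+O(\beta^2))$ and $Q_\rho=p_Y+O(\beta)$. The second equality follows. Taylor expansion at $W$, with $\mathbb E[z_0|X]=0$ and $\mathbb Ez_0^2=-\mathbb E[z_0\imath]=\sigma^2$, gives the formulas for $r_\rho$ and $E_\rho$.

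The ratio $Q_\rho/W$ is not a function of $x$, since that would force $V_\rho=W$, $Q_\rho=p_Y$ and $\sigma=0$. The variance claim follows by compactness. For $\rho<\rho'$, adding the two optimality inequalities gives $r_\rho\le r_{\rho'}$. Equality would force $V_\rho=V_{\rho'}$, making $Q_\rho/W$ a function of $x$. □

We call $r_1$ the *critical leakage rate*. For $0\le L<Tr_1$, define $\rho$ by $L=Tr_\rho$ and set

$$G_T(L)=\frac{\sqrt T}{1+L}\,(1+T\nu_\rho)^{-\rho/2}\,e^{-TE_\rho}.$$

**Theorem 1.** *Let $\sigma>0$.*

*(a) For each $\bar\rho\in(0,1)$ there are $c,C,T_0>0$ such that, for all $T\ge T_0$ and $0\le L\le Tr_{\bar\rho}$,*

$$\log\big(1+c\,G_T(L)\big)\le\Delta_T(L)\le\log\big(1+C\,G_T(L)\big).$$

*(b) If $L/\sqrt T\to\infty$ and $L/T\to0$, then*

$$\Delta_T(L)=(1+o(1))\,\frac{e\,\sigma}{\sqrt{2\pi}}\,G_T(L).$$

By (2), the theorem adds a positive term to the bound of [1], and this term has the best possible order. With $\bar\Phi$ denoting the standard Gaussian tail, it specializes as follows.

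| Leakage | Gap $\Delta_T(L)$ |
|---|---|
| $L=O(\sqrt T)$ | $\frac12\log T-\log(1+L)+O(1)$ |
| $\sqrt T\ll L\ll T^{2/3}$ | $(e+o(1))\,\bar\Phi\big(L/(\sigma\sqrt T)\big)$ |
| $L=Tr_\rho$, fixed $\rho\in(0,1)$, $\nu_\rho>0$ | $\Theta(T^{-(1+\rho)/2}e^{-TE_\rho})$ |
| $L=Tr_\rho$, fixed $\rho\in(0,1)$, $\nu_\rho=0$ | $\Theta(T^{-1/2}e^{-TE_\rho})$ |

The endpoint $L=0$ is the case studied in [3]–[6]. Every dependent pair with full support has $\sigma>0$. The proof of the theorem is completed at the end of Section IV.

### B. Notation and Estimates

Through Section IV, assume $\sigma>0$ and $\rho\le\bar\rho$, and drop the subscript $\rho$. Unless stated otherwise, $c,C$ are positive constants depending only on the source and $\bar\rho$. The sign $\asymp$ means equality within such constants. Let $P_{\mathbf x}$ be the type of $\mathbf x$, and put

$$k=\beta\sqrt T,\qquad \tau=\sqrt{1+T\nu},\qquad \xi(\mathbf x)=\sqrt T\,\|P_{\mathbf x}-P\|_1 .$$

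Then $L\asymp k\sqrt T$, $TE\le Ck^2$ and $\mathbb E\xi^4\le C$. The hypothesis of Theorem 1(b) means that $k\to\infty$ and $\beta\to0$. We call this the *moderate regime*.

For $\rho>0$, let $\mu=E/\beta$, which is the mean of $z$ under $PV$. Given a threshold $b$, define

$$Z=z(\mathbf x,\mathbf y)-T\mu,\quad s(\mathbf x)=d(\mathbf x)-\alpha T\mu,\quad \zeta=\beta(Z-b),\quad \epsilon=\frac{e^{-TE-\beta b}}{k\sigma\sqrt{2\pi}}.$$

From (3) and $\log(V/Q)=d-\alpha z$ we obtain

$$W(\mathbf y|\mathbf x)=\epsilon k\sigma\sqrt{2\pi}\,e^{-\zeta}\,V(\mathbf y|\mathbf x)=Q(\mathbf y)e^{s(\mathbf x)-TE-Z},\qquad \mathbb Es(\mathbf X)=TI-L.\tag{4}$$

Our thresholds have the form

$$\alpha b=\log(\beta^j\tau)+\kappa/\beta,\qquad j\in\{3,-1\},\tag{5}$$

so that $e^{-\beta b}=\beta^{-j\rho}\tau^{-\rho}e^{-\kappa/\alpha}$. Let $\kappa$ stay in a fixed bounded range. Then $b/\sqrt T\to0$ as $k\to\infty$. For $k\ge1$, with constants that also depend on this range,

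$$\epsilon\asymp G_T(L)=O(1/k).\tag{6}$$

In the moderate regime $L\sim k\sigma^2\sqrt T$ and $\beta^\rho\to1$. If also $\kappa\to-1$, then

$$\epsilon\sim e\sigma G_T(L)/\sqrt{2\pi}.\tag{7}$$

**Lemma 2.** *Let $(F_t,N_t)$, $t\le T$, be independent pairs with $|F_t|\le C$. Let $F,N$ be their sums, and let $J$ be an interval.*

*(a) $\Pr(F\in J)\le C(1+|J|)/\sqrt{1+\mathrm{Var}F}$.*

*(b) If $\mathrm{Var}F\ge cT$, then $\mathbb E[N^2\mathbf 1\{F\in J\}]\le C\,\mathbb E[N^2](1+|J|)/\sqrt T$.*

*(c) In the moderate regime with $b=o(\sqrt T)$, under both $PV$ and $V(\cdot|\mathbf x)$,*

$$\Pr(\zeta\in J)=\frac{|J|+o(1)}{k\sigma\sqrt{2\pi}},$$

*uniformly when $J$ and $\xi(\mathbf x)$ stay in bounded ranges.*

*Proof:* By the Berry–Esseen theorem, the distribution function of $F$ is within $C/\sqrt{\mathrm{Var}F}$ of the Gaussian one with the same mean and variance. This gives (a).

For (b), we may assume $T$ is large. Split the indices into two sets, each carrying at least a third of $\mathrm{Var}F$. Write $N=\mathbb EN+N'+N''$, where $N',N''$ are the centered sums over the two sets. Then $N^2\le3((\mathbb EN)^2+N'^2+N''^2)$. For each term, condition on a set that determines it and apply (a) to the other set.

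For (c), by (3) the sum $Z$ has mean $o(\sqrt T)$ and variance $T(\sigma^2+o(1))$ under either law. The Berry–Esseen error is $O(T^{-1/2})=o(1/k)$. □

## III. Maximizing Utility under Limited Leakage

The provider attaches a real mark $U$ to $\mathbf X$ and hides the pair among decoys. The mark is drawn from a density $p(u|\mathbf x,\mathbf y)$. The decoys form an independent Poisson process $\Phi$ on $\mathcal X^T\times\mathbb R$. Its intensity $\Lambda$ is integrable, and positive wherever $p(\mathbf x,\mathbf y)p(u|\mathbf x,\mathbf y)>0$. The message is the unordered set $M=\Phi\cup\{q_0\}$, where $q_0=(\mathbf X,U)$. With $0/0=0$, define

$$w_{\mathbf y}(\mathbf x,u)=\frac{p(\mathbf x|\mathbf y)\,p(u|\mathbf x,\mathbf y)}{\Lambda(\mathbf x,u)},\qquad \Psi=\mathbb E\log\Big(1+\sum_{q\in\Phi}\frac{w_{\mathbf Y}(q)}{w_{\mathbf Y}(q_0)}\Big).$$

**Lemma 3.** *If $\log w_{\mathbf Y}(q_0)$ is integrable, then*

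$$\Delta(M)\le I(U;\mathbf Y|\mathbf X)+\Psi,\qquad I(M;\mathbf Y)\le\mathbb E\log w_{\mathbf Y}(q_0)+\Psi .$$

*Proof:* The Mecke equation [14, Thm. 4.1] states that $\mathbb E\sum_{q\in\Phi}F(q,\Phi)=\int\mathbb EF(q,\Phi\cup\{q\})\Lambda(dq)$ for $F\ge0$. It gives

$$\mathbb E[F(q_0,M)\mid\mathbf Y=\mathbf y]=\mathbb E\sum_{q\in\Phi}w_{\mathbf y}(q)F(q,\Phi).$$

So, given $\mathbf y$, the message has density $\sum_{q\in M}w_{\mathbf y}(q)$ with respect to the law of $\Phi$. Mutual information is at most the average divergence from any fixed law, which proves the second claim.

The same identity shows that, given $(M,\mathbf y)$, the point $q_0$ is drawn from $M$ in proportion to $w_{\mathbf y}$. Hence $H(\mathbf X|M,\mathbf Y)\le H(q_0|M,\mathbf Y)=\Psi$. Also $I(M;\mathbf Y|\mathbf X)\le I(U;\mathbf Y|\mathbf X)$. Now apply (1). □

**Lemma 4.** *If $L\le a\sqrt T$, then $e^{\Delta_T(L)}\le C\sqrt T/(1+L)$, where $C$ may depend on $a$.*

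*Proof:* Corollary 9 of [6], with the roles of $X$ and $Y$ exchanged, gives $\Delta_T(0)\le\frac12\log(2\pi e(T\sigma^2+\pi^2/6))$. This covers $L<2$.

For $L\ge2$, choose $U$ so that $U+\imath(\mathbf X,\mathbf Y)$ is uniform on $[0,L]$ and independent of the data. Take $\Lambda=P(\mathbf x)e^{-u}/L$ on a bounded interval containing all possible marks. Then $\log w_{\mathbf Y}(q_0)$ is uniform on $[0,L]$. Since $\mathbb E\sum_{q\in\Phi}w_{\mathbf y}(q)=1$, Jensen's inequality gives $\Psi\le\log2$.

The leakage is thus at most $L/2+\log2\le L$. Since $\mathrm{Var}\,U\le CT$, the Gaussian entropy bound gives $I(U;\mathbf Y|\mathbf X)\le\log(C\sqrt T/L)$. □

For larger leakage, we let the mark depend on $\mathbf Y$ only on the rare event $\zeta>0$.

**Lemma 5.** *For all sufficiently large $k$, $\Delta_T(L)\le CG_T(L)$. In the moderate regime, $\Delta_T(L)\le(1+o(1))e\sigma G_T(L)/\sqrt{2\pi}$.*

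*Proof:* Use (5) with $j=3$ and $\kappa=-1-k^{-1/2}$. Let $U=\zeta_++\mathcal E$, where $\zeta_+=\max(\zeta,0)$ and $\mathcal E$ is an independent unit exponential. Take

$$\Lambda(\mathbf x,u)=P(\mathbf x)\exp\big(s(\mathbf x)-(u+\kappa)/\beta-u\big),\qquad u\ge0 .$$

Where $w_{\mathbf y}>0$, we have $\log w_{\mathbf y}=\imath-s+\zeta_++(u+\kappa)/\beta$. Comparing the density of $U$ with $e^{-u}$ gives $I(U;\mathbf Y|\mathbf X)\le\mathbb E\zeta_+$. Lemma 3 and (4) therefore yield

$$\Delta(M)\le\mathbb E\zeta_++\Psi,\qquad I(M;\mathbf Y)\le L+\frac{(1+\beta)\mathbb E\zeta_+-k^{-1/2}}{\beta}+\Psi.\tag{8}$$

By (4), $\mathbb E\zeta_+=\epsilon k\sigma\sqrt{2\pi}\,\mathbb E_{PV}[\zeta_+e^{-\zeta}]$. Lemma 2(a) bounds the $PV$-probability of each unit interval of $\zeta$ by $C/k$. Hence $\mathbb E\zeta_+\le C\epsilon$. In the moderate regime, the same bound controls the tail, and Lemma 2(c) gives $\mathbb E\zeta_+\sim\epsilon\int_0^\infty te^{-t}dt=\epsilon$.

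We next show that $\Psi\le C\beta\epsilon$. Fix $\mathbf y$, and give each point with $w_{\mathbf y}>0$ the score

$$v=\zeta_++(u-\zeta)/\beta .$$

By (4), $w_{\mathbf y}$ equals $e^v$ times a function of $\mathbf y$. Let $\tilde V(x|y)=P(x)V(y|x)/Q(y)$. Then (4) also gives $P(\mathbf x)e^{s(\mathbf x)}=\tilde V(\mathbf x|\mathbf y)e^{\alpha Z}$. Using (5), on these points

$$\Lambda(\mathbf x,u)=\beta^3\tau\,e^{-\zeta-v}\,\tilde V(\mathbf x|\mathbf y)\,p(u|\mathbf x,\mathbf y).\tag{9}$$

Since $-\zeta\le\beta v$, we have $e^{-\zeta-v}\le e^{-\alpha v}$.

Under the probability law $\tilde V(\mathbf x|\mathbf y)p(u|\mathbf x,\mathbf y)$, the score is $\psi(Z)+\mathcal E/\beta$, where $\psi(Z)=(b-Z)_++\beta(Z-b)_+$. Its density is always at most $\beta$.

If $P_{\mathbf y}\ge Q/2$, then $\mathrm{Var}_{\tilde V}(Z|\mathbf y)\ge T\nu/2$. By Lemma 2(a), $\psi(Z)$ then falls in any unit interval with probability at most $C/(\beta\tau)$. Summing against the density of $\mathcal E/\beta$ bounds the density of the score by $C/(\beta\tau)$. Put $\chi(\mathbf y)=1$ for these $\mathbf y$, and $\chi(\mathbf y)=\tau$ otherwise. By (9), the decoy scores have intensity at most $C\beta^2\chi e^{-\alpha v}$.

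Let $v_0\ge(b-Z)_+$ be the score of $q_0$. We use $\log(1+\sum a_i)\le\sum\log(1+a_i)$ for $a_i\ge0$, and $\int_{\mathbb R} e^{-\alpha t}\log(1+e^t)dt\le1/\beta+6$. These give

$$\Psi\le C\beta^2\,\mathbb E\Big[\chi\int e^{-\alpha v}\log(1+e^{v-v_0})dv\Big]\le C\beta\,\mathbb E[\chi e^{-\alpha v_0}]\le C\beta\epsilon k\,\mathbb E_{PV}\big[\chi e^{-\zeta-\alpha(b-Z)_+}\big].$$

The last exponent is $-|\zeta|$ for $\zeta\ge0$ and $-(1/\rho-1)|\zeta|$ for $\zeta<0$. Because $\rho\le\bar\rho<1$, it is at most $-c|\zeta|$. By Lemma 2(a), blocks with $P_{\mathbf y}\ge Q/2$ contribute at most $C/k$ to the last expectation. By Chebyshev's inequality, the others contribute at most $C\tau/T\le C/k$. Thus $\Psi\le C\beta\epsilon$.

Since $\epsilon\le C/k$, the leakage in (8) is at most $L$ for large $k$. Both claims now follow from (6)–(8). □

## IV. Bounding Utility under Limited Leakage

### A. Necessary Conditions on the Decoding Sets

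For a real function $\phi$ and $A\subseteq\mathcal Y^T$, write $W_\phi(A|\mathbf x)=\sum_{\mathbf y\in A}W(\mathbf y|\mathbf x)e^{\phi(\mathbf x,\mathbf y)}$. Abbreviate $\Delta=\Delta_T(L)$. The next lemma holds for every finite source.

**Lemma 6.** *There are an optimal $M$ and, for each value $m$, a partition $(A_{\mathbf x,m})_{\mathbf x}$ of $\mathcal Y^T$ such that $\mathcal A=A_{\mathbf X,M}$ contains $\mathbf Y$. For every positive distribution $\Pi$ on $\mathcal Y^T$ and every $\phi$,*

$$\mathbb E\log\Pi(\mathcal A)\le L-TI-\Delta,\qquad \Delta\ge\mathbb E\phi(\mathbf X,\mathbf Y)-\mathbb E\log W_\phi(\mathcal A|\mathbf X).\tag{10}$$

*Proof:* We begin as in [8, Lemma 8]. Given an optimal $M$, the functional representation lemma supplies a finite $M'$, independent of $(M,\mathbf Y)$, such that $(M,M',\mathbf Y)$ determines $\mathbf X$. Appending $M'$ preserves the leakage and cannot increase $H(\mathbf X|M)$. So we may assume that $\mathbf X$ is a function of $(M,\mathbf Y)$. Let $A_{\mathbf x,m}$ be its level sets.

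For each $m$, the numbers $\Pi(A_{\mathbf x,m})$ form a distribution on $\mathbf x$. Hence $-\mathbb E\log\Pi(\mathcal A)\ge H(\mathbf X|M)\ge TI-L+\Delta$.

By (1), $\Delta=\mathbb E\,\mathsf D(p(\cdot|\mathbf X,M)\|W(\cdot|\mathbf X))$. For any $p$ supported on $A$, Jensen's inequality gives $\mathsf D(p\|W(\cdot|\mathbf x))\ge\mathbb E_p\phi-\log W_\phi(A|\mathbf x)$. Averaging proves the second inequality. □

**Lemma 7.** *$e^{\Delta}\ge c\sqrt T/(1+L)$.*

*Proof:* Take $\lambda=1/(2+L)$, $\Pi=p_{\mathbf Y}$ and $\phi=-\lambda\imath$. Define

$$\Gamma(\mathbf x)=\sup_v\mathbb E\big[e^{-\lambda(\imath-v)}\mathbf 1\{\imath>v\}\mid\mathbf x\big]\in(0,1].$$

If $P_{\mathbf x}\ge P/2$, Lemma 2(a) gives $\Gamma\le C/(\lambda\sqrt T)$. The other blocks have probability $O(1/T)$, so $\mathbb E\Gamma\le C/(\lambda\sqrt T)$.

Splitting according to whether $\imath>v$ gives $W_\phi(A|\mathbf x)\le e^{-\lambda v}(\Gamma+e^v\Pi(A))$. With $e^v=\Gamma/\Pi(A)$, the right side is $2\Gamma^{1-\lambda}\Pi(A)^\lambda$. Now (10) and Jensen's inequality yield

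$$(1-\lambda)\Delta\ge-\lambda L-\log2-(1-\lambda)\log\mathbb E\Gamma .$$

The claim follows because $\lambda L\le1$ and $\lambda\le1/2$. □

### B. Lower Bound for Large Leakage

Use (5) with $j=-1$ and a fixed $\kappa$. Take $k$ large enough, depending on $\kappa$, that $k\ge1$, $|b|\le\sqrt T$ and $\epsilon\le1/12$. The constants from here through Lemma 8 do not depend on $\kappa$.

Split $Z=B+N$, where $B(\mathbf y)=\sum_t(\mathbb E_{PV}[z|Y=y_t]-\mu)$. The single-letter summand of $N$ has mean zero and variance $\nu$ under $PV$. By Lemma 1, it is therefore bounded by $C\sqrt\nu$. Choose

$$\Pi(\mathbf y)=\frac{Q(\mathbf y)\gamma(\mathbf y)}{\mathbb E_Q\gamma},\qquad \gamma=\big(1+\beta|B-b|/\tau\big)^{-2}.$$

We claim that $\mathbb E_Q\gamma\le C\tau/k$. Indeed, $\mathrm{Var}_QB+T\nu=\mathrm{Var}_{PV}Z\ge cT$. If $\mathrm{Var}_QB\ge cT/2$, apply Lemma 2(a) on intervals of length $\tau/\beta$. Otherwise $\tau\ge\sqrt{cT/2}$, and $\gamma\le1$ suffices.

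For a nonempty set $A$, define

$$u=u(\mathbf x,A)=\kappa-\beta\big(s(\mathbf x)+\log\Pi(A)\big).$$

A large $u$ means that $A$ is small. By (4) and (10),

$$\mathbb E\,u(\mathbf X,\mathcal A)\ge\kappa.\tag{11}$$

By (4), (5) and the bound on $\mathbb E_Q\gamma$,

$$\Pi(A)\frac{W(\mathbf y|\mathbf x)}{\Pi(\mathbf y)}\le C\beta\epsilon\,e^{-(u+\zeta)/\beta}\big(1+|\zeta|+\beta|N|/\tau\big)^2.\tag{12}$$

In particular, if $\zeta\ge-u$ throughout a set $S$, then

$$W(A\cap S|\mathbf x)\le C\beta\epsilon\max_S\big(1+|\zeta|+\beta|N|/\tau\big)^2.\tag{13}$$

Since (11) constrains only an average, we need an estimate that holds for every block and for arbitrarily small sets.

**Lemma 8.** *There is a constant $C_1$ such that, for all sufficiently large $k$ and all $\mathbf x$ and $A$,*

$$u\ge C_1(1+\xi^2)\quad\Longrightarrow\quad W(A|\mathbf x)\le e^{-4\epsilon u}.$$

*Proof:* Hölder's inequality and (12) give

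$$W(A|\mathbf x)^{1+\beta}\le\sum_{\mathbf y}W\,\big(\Pi(A)W/\Pi\big)^\beta\le(CT^2)^\beta e^{-u}\,\mathbb E_W[e^{-\zeta}|\mathbf x].$$

Since $z$ is bounded and $\mathbb E_W[e^{\beta z}|x]=1$, we have $\mathbb E_W[e^{-\beta z}|x]\le1+C\beta^2$. Also, $\beta b$, $TE$ and $\beta\log(CT^2)$ are all at most $Ck^2$. The right side is thus at most $e^{C_2k^2-u}$ for a constant $C_2$. If $u\ge2C_2k^2$, it follows that $W(A|\mathbf x)\le e^{-u/3}\le e^{-4\epsilon u}$.

It remains to treat $C_1(1+\xi^2)\le u\le2C_2k^2$. We find a set of substantial probability that $A$ mostly misses. For a constant $\eta\in(0,1)$, put $v=\eta u$ and $\omega=1+\xi+v/k$. Then

$$\omega^2\le\delta v\le2C_2\delta T,\qquad\text{where }\delta=\frac3{\eta C_1}+6C_2\eta .$$

Choosing first $\eta$ small and then $C_1$ large makes $\delta$ as small as needed. In particular, we may assume $P_{\mathbf x}\ge P/2$.

Let $V^\theta(y|x)\propto V(y|x)e^{\theta z(x,y)}$. For $|\theta|\le1$, the variance of $Z$ under $V^\theta(\cdot|\mathbf x)$ is $\asymp T$, and it is the derivative of the mean in $\theta$. At $\theta=0$ the mean is within $C\omega\sqrt T$ of $z^*=b-v/\beta$. Hence some $\theta$ with $|\theta|\le C\omega/\sqrt T\le1$ makes the mean equal to $z^*$. Whenever $|Z-z^*|\le\sqrt T$,

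$$\frac{V(\mathbf y|\mathbf x)}{V^\theta(\mathbf y|\mathbf x)}=\exp\Big(-\mathsf D\big(V^\theta(\cdot|\mathbf x)\|V(\cdot|\mathbf x)\big)-\theta(Z-z^*)\Big)\ge e^{-C\omega^2}.$$

Under $V^\theta(\cdot|\mathbf x)$, the variance of $N$ is at most $CT\nu$. Its mean is at most $C\sqrt{T\nu}(\xi+|\theta|\sqrt T)$ in absolute value. So its second moment is at most $C\tau^2\omega^2$.

Fix a large constant $\ell$, and let $k\ge\ell$. By Berry–Esseen, the event $z^*\le Z\le z^*+\ell/\beta$ has $V^\theta$-probability at least $c/k$. By Lemma 2(b) and Markov's inequality, for a large constant $C_3$ the set

$$S=\{\mathbf y:\ -v\le\zeta\le\ell-v,\ \ |N|\le C_3\tau\omega\}$$

retains at least half of that probability. By (4), for small $\delta$,

$$W(S|\mathbf x)\ge c\,\epsilon\,e^{v-C\omega^2}\ge c\,\epsilon\,e^{\eta u/2}.$$

On the other hand, (13) gives $W(A\cap S|\mathbf x)\le C\epsilon(1+u)^2$. Enlarging $C_1$ if necessary, we conclude that $1-W(A|\mathbf x)\ge4\epsilon u$. □

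**Lemma 9.** *For all sufficiently large $k$, $\Delta\ge cG_T(L)$. In the moderate regime, $\Delta\ge(1-o(1))e\sigma G_T(L)/\sqrt{2\pi}$.*

*Proof:* By Lemma 8, every $\mathbf x$ and $A$ satisfy

$$-\log W(A|\mathbf x)\ge\epsilon\big(u-C_1(1+\xi^2)\big).\tag{14}$$

Choose a constant $\kappa\ge1+C_1(1+\sup_T\mathbb E\xi^2)$. Then (10) with $\phi=0$, together with (11), gives $\Delta\ge\epsilon$. The first claim follows from (6).

For the second claim, take $\kappa=-1$, fix $a\ge1$, and let

$$\phi=\zeta\,\mathbf 1\{0\le\zeta\le a,\ \xi\le a\}.$$

Error terms below may depend on $a$, but they are uniform in $\mathbf x$ and $A$. For $\xi\le a$, (4) and Lemma 2(c) give

$$\mathbb E[\phi|\mathbf x]=\epsilon\Big(\int_0^ate^{-t}dt+o(1)\Big),\qquad W_\phi(\mathcal Y^T|\mathbf x)=1+\epsilon\big(a-1+e^{-a}+o(1)\big).\tag{15}$$

We show that, for these $\mathbf x$ and every nonempty $A$,

$$-\log W_\phi(A|\mathbf x)\ge\epsilon\big(1+u-e^{-a}-o(1)\big).\tag{16}$$

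Put $a'=\max\{C_1(1+a^2),\,ae^{2a}\}$. There are three cases.

*Case $u\le-a$.* Here (16) follows directly from the total mass in (15).

*Case $-a<u<a'$.* Let $S=\{-u\le\zeta\le a\}$. On $S$ we have $\phi\ge\zeta$, so (4) and Lemma 2(c) give $W_\phi(S|\mathbf x)\ge\epsilon(a+u-o(1))$.

By (13), the part of $A\cap S$ with $|N|\le\tau/\beta$ has $W$-probability $O(\beta\epsilon)$. Since $\mathbb E_V[N^2|\mathbf x]=O(\tau^2)$, Lemma 2(b) and (4) show that the remaining part has probability $O(\beta^2\epsilon)$. Thus $W_\phi(A\cap S|\mathbf x)=o(\epsilon)$. Subtracting $W_\phi(S\setminus A|\mathbf x)$ from the total mass gives

$$W_\phi(A|\mathbf x)\le1-\epsilon(1+u-e^{-a}-o(1)),$$

which implies (16).

*Case $u\ge a'$.* By Lemma 8 and (15), eventually

$$W_\phi(A|\mathbf x)\le\min\{e^{a-4\epsilon u},\ e^{-4\epsilon u}+a\epsilon\}.$$

If $2\epsilon u\ge a$, the first term is at most $e^{-2\epsilon u}$. Otherwise the second is at most $e^{-4\epsilon u}(1+a e^{2a}\epsilon)\le e^{-3\epsilon u}$. Since $u\ge1$, (16) follows.

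For $\xi>a$ we have $\phi=0$ and use (14). These blocks have a small total effect, because $\mathbb E[(1+\xi^2)\mathbf 1\{\xi>a\}]\le C/a^2$. Substituting (14)–(16) into (10) gives

$$\Delta/\epsilon\ge\int_0^ate^{-t}dt+1+\mathbb Eu-e^{-a}-C/a^2-o(1).$$

By (11), $\mathbb Eu\ge-1$. Letting $T\to\infty$ and then $a\to\infty$ yields $\liminf\Delta/\epsilon\ge1$. Now apply (7). □

*Proof of Theorem 1:* Lemmas 5 and 9 prove (b). They also give a constant $k_0$ such that $\Delta_T(L)\asymp G_T(L)$ for $k\ge k_0$. Since $G_T(L)$ is bounded there, (a) holds in that range.

For $k\le k_0$, we have $L\le C\sqrt T$ and $G_T(L)\asymp\sqrt T/(1+L)$. Lemmas 4 and 7 give $e^{\Delta_T(L)}\asymp G_T(L)$. For large $T$, the value $k=k_0$ corresponds to a leakage $L_0\le Tr_{\bar\rho}$. By monotonicity, $\Delta_T(L)\ge\Delta_T(L_0)\ge c$. Hence $e^{\Delta_T(L)}-1\asymp e^{\Delta_T(L)}$, and (a) follows. □

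## V. Reaching the Bound by Using Time

We now drop the assumption $\sigma>0$ and allow any leakage rate in $(0,I)$. The argument is analogous to the correspondence between Slepian–Wolf codes and channel codes in [9]. Lemma 6 lets it cover messages that depend on $\mathbf Y$.

Consider codes of length $n$ for $W$ with at least $e^{nR}$ distinct codewords, all of one type within $\ell_1$-distance $\eta$ of $P$. Let $P_e(n,R,\eta)$ be their least average error probability, or $1$ if no such code exists. The reliability function at composition $P$ is

$$E^*(R)=\lim_{\eta\downarrow0}\liminf_{n\to\infty}-\frac1n\log P_e(n,R,\eta).$$

Let $C_0$ be the supremum of the rates $R\ge0$ such that, for every $\eta>0$, some $n$ has $P_e(n,R,\eta)=0$. This is the zero-error capacity at composition $P$ [15].

**Theorem 2.** *For any finite source, let $0<r<I$ and $R=I-r$. Then*

$$E^*(R+)\le\liminf_{T\to\infty}-\frac1T\log\Delta_T(rT)\le E^*(R-).$$

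*If $r>I-C_0$, then $\Delta_T(rT)=0$ for all large $T$. If $r<I-C_0$, then $\Delta_T(rT)>0$ for every $T$.*

*Proof:* We first extract a code from an optimal message. Fix $0<R'<R$ and $\eta,\delta>0$. Lemma 6 with $\phi=0$ gives $\mathbb E[1-W(\mathcal A|\mathbf X)]\le\Delta$. Let $\mathcal C_m$ consist of the blocks $\mathbf x$ with $\|P_{\mathbf x}-P\|_1\le\eta$ and $1-W(A_{\mathbf x,m}|\mathbf x)\le\Delta/\delta$. Then $\Pr(\mathbf X\notin\mathcal C_M)\le\delta+o(1)$, so

$$TR\le H(\mathbf X|M)\le\log2+\log\big(1+\max_m|\mathcal C_m|\big)+(\delta+o(1))T\log|\mathcal X|.$$

There are only polynomially many types. For small $\delta$ and large $T$, some $\mathcal C_m$ therefore contains at least $e^{TR'}$ blocks of one type. Their decoding sets are disjoint, so $P_e(T,R',\eta)\le\Delta_T(rT)/\delta$. This proves the right inequality. If the gap vanishes for one $T$, it vanishes for all multiples of $T$ by repetition. The same bound then gives $R\le C_0$.

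We next build a message from a code. Fix $R'>R$. Take $\delta,\eta>0$ with $(1-\delta)R'>R$ and $(1-\delta)(P(x)+\eta)<P(x)$ for all $x$. Take a code as above, with rate at least $R'$, length $n=(1-\delta)T-O(1)$ and error probability $\varepsilon$.

With probability $1-o(1)$, the block $\mathbf X$ contains each letter at least as often as a codeword does. In that case, the provider chooses a codeword uniformly. It then chooses uniformly an ordered list of $n$ distinct positions at which $\mathbf X$ spells that codeword. It sends the list and all letters outside it. In the remaining case it sends $\mathbf X$, with a flag.

All codewords have the same type, so the codeword is uniform given a message of the first kind. Hence $H(\mathbf X|M)\ge(1-o(1))nR'$. Since $I(M;\mathbf Y|\mathbf X)=0$, (1) and Fano's inequality give

$$\Delta(M)\le h_2(\varepsilon)+\varepsilon T\log|\mathcal X|,$$

where $h_2$ is the binary entropy. If $\varepsilon\to0$, the leakage $TI-H(\mathbf X|M)+\Delta(M)$ is at most $rT$ for large $T$.

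The exponent of the gap is thus at least $(1-\delta)E^*(R')$. This also holds when $E^*(R')=0$, because $\Delta_T\le TH(X)$. Letting $\delta\downarrow0$ and then $R'\downarrow R$ proves the left inequality. Finally, if $R<R'<C_0$, powers of one zero-error code give $\varepsilon=0$, and so $\Delta(M)=0$. □

Consider the example of [1], where $(X,Y)$ is uniform on $\{(1,1),(1,2),(2,2)\}$. Here $\sigma^2=(\log2)^2/6$. Also $\nu_\rho>0$, because $z_\rho(2,2)=0\ne z_\rho(1,2)$. Solving $V_1\propto\sqrt{WQ_1}$ gives $V_1(1|1)=(7-\sqrt{17})/8$ and $r_1/H(Y)\approx0.093$.

For each fixed $\delta_P\in(0,r_1/H(Y))$, the best $\delta_U$ exceeds the linear bound by $\Theta(T^{-(3+\rho)/2}e^{-TE_\rho})$, where $r_\rho=\delta_PH(Y)$. Every input block can produce the output $(2,\dots,2)$, so $C_0=0$. Consequently, no finite $T$ meets the bound at any $\delta_P<I/H(Y)$.

## VI. Conclusion

For finite sources with $\sigma>0$, we have found the order of the term missing from the utility–privacy bound of [1], uniformly up to any fixed subcritical leakage rate. We have also found its leading constant when $\sqrt T\ll L\ll T$. The leading constant at a fixed positive rate is not determined here. At higher rates, Theorem 2 shows that finding the exponent amounts, at continuity points, to the classical problem of low-rate channel reliability.
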